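# Short Proofs of Distance Bounds for Heterogeneous Voters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Background:** Kabla and Meir bounded the expected Kendall-tau distance between a true ranking of $m$ items and the output of a voting rule, when pairs are compared by experts of unequal accuracy.

**Objectives and Research Questions:** How much probabilistic machinery do these bounds need? Are their logarithmic factors necessary?

**Methods:** We compute with likelihoods and low moments directly. The proofs rely only on the inequalities of Jensen, Chebyshev and Cauchy–Schwarz.

**Results:** Each bound gets a proof of a few lines, under its original hypotheses. Both logarithmic factors disappear: for noisy, informative experts the distance is $\Theta(m)$ for weighted Kemeny-Young and $\Theta(m^{3/2})$ for non-reversed item sum-scoring rules.

**Conclusions:** Separating these rules requires no jury error bound, normal approximation or description of the optimal rule.

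**KEYWORDS:** Rank Aggregation, Condorcet Noise Model, Noisy Sorting

## 1 INTRODUCTION

Imagine a panel that has to put $m$ items in order. Every member judges every pair and occasionally errs, some members more often than others. A voting rule turns the answers into one ranking. How many pairs should we expect that ranking to get wrong?

*The Kemeny-Young rule.* When errors are independent and equally likely, Young [15] showed that the ranking that agrees with the most answers has maximum likelihood.

*Heterogeneous experts.* For two items, the best rule weights each expert by the log-odds of being correct [6]. Kabla and Meir [7] showed that with these *Grofman weights*, Kemeny-Young maximizes the likelihood for any number of items.

### 1.1 Known Bounds on the Distance

The main result of [7] is a set of bounds on the expected number of misordered pairs. The upper bounds are $O(m\log m)$ for weighted Kemeny-Young and $O(m\sqrt{m\log m})$ for rules such as Borda, Copeland and Tideman. The lower bounds are $\Omega(m^{3/2})$ for the latter rules and $\Omega(m)$ for every rule. The two logarithmic gaps are left open there.

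*Noisy sorting.* Braverman and Mossel stated a linear high-probability bound for the maximum likelihood ranking, first for one expert [3] and then for general biased signals [4]. They combine a Chernoff-type bound, an entropy estimate for the number of permutations with small total displacement, and a comparison of displacement with Kendall-tau distance. As noted in [7], their final union bound ranges over distant rankings but uses a count of nearby ones. Although [7] considers this beyond repair, the linear bound is true in our model, as Theorem 4 shows.

For one expert, Mao et al. [11] obtain the optimal linear rate with a different estimator, which searches over a net of permutations, and Geissmann et al. [5] prove a linear lower bound. Pananjady et al. [13, Theorem 2] prove an $O(m^{3/2})$ bound for Borda with one expert.

### 1.2 Our Contribution

We reprove the four bounds of [7] from the definitions.

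| Result in [7] | Its proof uses | Here | Our proof uses |
|---|---|---|---|
| Thm. 13: sum-scoring, $O(m\sqrt{m\log m})$ | Hoeffding's inequality and a threshold | Thm. 3: $O(m^{3/2})$ | Chebyshev |
| Thm. 14: Kemeny-Young, $O(m\log m)$ | reduction to a duplicated jury, the bound of [2], a union bound and a threshold | Thm. 4: $O(m)$ | a product identity, a geometric series and Jensen |
| Thm. 15: sum-scoring, $\Omega(m^{3/2})$ | Berry–Esseen for non-identical summands | Thm. 5: same rate | symmetry and Cauchy–Schwarz |
| Prop. 16: any rule, $\Omega(m)$ | neutrality of the optimal rule, via [14] | Prop. 6: same rate | averaging |

Two observations account for most of the savings. For Kemeny-Young, the affinity between the data distributions of two rankings is exactly exponential in their distance, so we can bound the expected distance without estimating a tail. For sum-scoring rules, the noise in a score difference is symmetric, so it is enough to show that it is often large in absolute value.

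The tools are classical. Lemma 2 is the Bhattacharyya bound [8], and pairing it with Jensen's inequality follows the analysis of penalized likelihood in [1, 10]. The geometric series comes from Rodrigues' generating function for inversions [9, §5.1.1]. The lower bounds use the arguments of Paley and Zygmund [12] and of Le Cam and Assouad [16]. From [7] we keep the ideas of separating the items that lie between a given pair, and of swapping adjacent items.

## 2 PRELIMINARIES

There are $m$ items and a set $N$ of $n$ experts. Expert $i$ has accuracy $p_i\in[0,1]$ and weight $q_i\in\mathbb R$, and these stay fixed as $m$ grows. The experts are *noisy* if $0<p_i<1$ for all $i$. Logarithms are natural.

*The Condorcet noise model.* Given the true ranking $L^*$, expert $i$ orders each pair correctly with probability $p_i$, independently across experts and pairs. The dataset $S$ lists all the answers. We write $P_L(S)$ for its probability when the truth is $L$.

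*Distance.* The Kendall-tau distance $d_{KT}(L,L')$ counts the pairs on which two rankings disagree. For a possibly randomized rule $g$ with output $\hat L$, let
$$D(g,\boldsymbol p,\boldsymbol q):=\max_{L^*}E\big[d_{KT}(\hat L,L^*)\big].$$
Once $L^*$ is fixed, we name the items $1,\dots,m$ from best to worst and put $\operatorname{inv}(L):=d_{KT}(L,L^*)$.

### 2.1 Voting Rules

Let $w(x,y)$ be the total weight of the experts who prefer $x$ to $y$, and let $W:=\sum_i q_i$. As in [7], ties are broken uniformly at random. The upper bounds hold for any tie-breaking.

*Kemeny-Young.* The rule $KY$ returns a ranking that maximizes $KS(L):=\sum_{x\succ_L y}w(x,y)$. The Grofman weights are $q_i^*:=\log\frac{p_i}{1-p_i}$. An expert with $p_i\in\{0,1\}$ has infinite weight, and the rule then copies that expert's answers, reversed if $p_i=0$.

*Item sum-scoring rules.* Such a rule has a function $V$ and sorts the items by decreasing score
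$$T_x:=\sum_{c\ne x}V(w(x,c)).$$
Borda, Copeland and Tideman correspond to $V(t)=t$, $V(t)=\mathbb 1_{\{t>W/2\}}$ and $V(t)=\min\{0,2t-W\}$.

Each $w(x,c)$ is one of the at most $2^n$ subset sums of $\boldsymbol q$. An increasing affine change of $V$ does not affect the rule, so we assume that $V$ maps these sums into $[0,1]$.

If $x$ is truly better than $y$, the laws of $A:=V(w(x,y))$ and $B:=V(w(y,x))$ depend neither on the pair nor on $m$. Set
$$\Delta:=E[A]-E[B],\qquad v:=\min\{\operatorname{Var}A,\operatorname{Var}B\}\le\tfrac14 .$$
The rule is *reversed* if $\Delta\le0$. This is the definition in [7], where $\mu=-\Delta$.

## 3 MAXIMUM LIKELIHOOD

In this section the experts are noisy and $\hat L$ is the output of $KY$ with Grofman weights.

**Lemma 1** ([7, 15]). *$\hat L$ maximizes $P_L(S)$ over all rankings $L$.*

*Proof.* An answer of expert $i$ has probability $(1-p_i)e^{q_i^*}$ if it agrees with $L$, and $1-p_i$ otherwise. Hence $P_L(S)=e^{KS(L)}\prod_i(1-p_i)^{\binom m2}$. □

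The accuracies enter the analysis of $KY$ only through the number
$$\rho:=\prod_{i\in N}2\sqrt{p_i(1-p_i)},$$
which lies in $(0,1)$ as soon as some $p_i\neq\frac12$.

**Lemma 2.** *For every ranking $L$, $\;Pr(\hat L=L)\le\rho^{\operatorname{inv}(L)}$.*

*Proof.* By Lemma 1, $L$ can be returned only on datasets with $P_{L^*}(S)\le P_L(S)$. Therefore
$$Pr(\hat L=L)\le\sum_S\sqrt{P_{L^*}(S)\,P_L(S)}.$$
By independence, this sum is a product with one factor for each expert $i$ and each pair. The factor is $p_i+(1-p_i)=1$ if $L$ and $L^*$ agree on the pair, and $2\sqrt{p_i(1-p_i)}$ if they disagree. So the product equals $\rho^{\operatorname{inv}(L)}$. □

## 4 HOW MANY PAIRS ARE WRONG?

### 4.1 Upper bounds

*Item sum-scoring rules.* Take two items $x$ and $y=x+d$, where $d\ge1$. Then
$$T_x-T_y=\big[V(w(x,y))-V(w(y,x))\big]+\sum_{c\ne x,y}\big[V(w(x,c))-V(w(y,c))\big].\tag{1}$$
The $m-1$ brackets lie in $[-1,1]$. They are independent, since no pair of items occurs in two of them. They are of two kinds:

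- The $m-1-d$ *outer* brackets have $c<x$ or $c>y$. Each is a difference of two independent copies of $B$, or of $A$. It is therefore symmetric about zero and has variance at least $2v$.
- The other $d$ brackets each have mean $\Delta$.

**Theorem 3.** *Every item sum-scoring rule $g$ that is not reversed satisfies $D(g,\boldsymbol p,\boldsymbol q)\le 2m^{3/2}/\Delta$.*

*Proof.* By (1), $T_x-T_y$ has mean $d\Delta$ and variance at most $m$. Chebyshev's inequality gives $Pr(T_x\le T_y)\le m/(d\Delta)^2$. There are fewer than $m$ pairs for each $d$, so
$$D(g,\boldsymbol p,\boldsymbol q)\le m\sum_{d\ge1}\min\Big\{1,\frac{m}{d^2\Delta^2}\Big\}\le m\int_0^\infty\min\Big\{1,\frac m{t^2\Delta^2}\Big\}\,dt=\frac{2m^{3/2}}{\Delta}.\qquad\square$$

*Kemeny-Young.* The bound of [7, Theorem 14] now takes one line. By Jensen's inequality and Lemma 2,
$$\rho^{-E[\operatorname{inv}(\hat L)]}\le\sum_L Pr(\hat L=L)\,\rho^{-\operatorname{inv}(L)}\le m!,$$
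so $E[\operatorname{inv}(\hat L)]\le\log (m!)/\log(1/\rho)=O(m\log m)$. Using $\sqrt\rho$ as the base removes the logarithm.

**Theorem 4.** *If some $p_i\ne\frac12$, then $D(KY,\boldsymbol p,\boldsymbol q^*)=O(m)$. For noisy experts, with $r:=\sqrt\rho$,*
$$D(KY,\boldsymbol p,\boldsymbol q^*)\le(m-1)\,\frac{\log(1-r)}{\log r}.$$

*Proof.* If some $p_i\in\{0,1\}$, the rule returns $L^*$. Otherwise $0<r<1$.

For a ranking $L$, let $k_y$ be the number of items $x<y$ that $L$ places below $y$. Then $\operatorname{inv}(L)=k_2+\dots+k_m$. These numbers determine $L$, since $k_y$ says where to insert $y$ among $1,\dots,y-1$. By Jensen's inequality and Lemma 2,
$$r^{-E[\operatorname{inv}(\hat L)]}\le E\big[r^{-\operatorname{inv}(\hat L)}\big]\le\sum_L r^{\operatorname{inv}(L)}\le\sum_{k_2,\dots,k_m\ge0}r^{k_2+\dots+k_m}=(1-r)^{-(m-1)}.\tag{2}$$
Take logarithms and divide by $\log(1/r)$. □

Markov's inequality applied to (2) also gives $Pr(\operatorname{inv}(\hat L)\ge k)\le r^k(1-r)^{-(m-1)}$. So in this model the distance is linear except with exponentially small probability, as Braverman and Mossel claimed.

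### 4.2 Lower bounds

**Theorem 5.** *For noisy experts, every item sum-scoring rule $g$ satisfies $D(g,\boldsymbol p,\boldsymbol q)=\Omega(m^{3/2})$.*

*Proof.* With noisy experts, each $w(x,y)$ takes every subset sum of $\boldsymbol q$ with positive probability. So if $v=0$, then $V$ is constant on these sums, all items tie, and $D=\frac12\binom m2$.

Now let $v>0$, and consider a pair $x$, $y=x+d$ with $1\le d\le\frac12\sqrt{vm}$. Then $m\ge16d^2$, so $m-1-d\ge m/2$. Let $Z=\sum_cZ_c$ be the sum of the outer brackets in (1). Its variance satisfies $s^2\ge vm\ge4d^2$. The $Z_c$ are independent, centered and bounded by $1$ in absolute value, so
$$E[Z^4]\le3s^4+\sum_cE[Z_c^4]\le3s^4+s^2\le4s^4.$$
By Cauchy–Schwarz,
$$\tfrac34s^2\le s^2-d^2\le E\big[Z^2\,\mathbb 1_{\{|Z|>d\}}\big]\le2s^2\sqrt{Pr(|Z|>d)}.$$
Thus $Pr(|Z|>d)\ge\frac9{64}$, and by symmetry $Pr(Z<-d)>\frac1{16}$.

The other brackets sum to at most $d$, so $Z<-d$ forces $T_x<T_y$ and the pair is misordered. Each $d$ in our range accounts for $m-d\ge m/2$ pairs. Hence
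$$D(g,\boldsymbol p,\boldsymbol q)\ge\frac m{32}\Big\lfloor\tfrac12\sqrt{vm}\Big\rfloor.\qquad\square$$

*Arbitrary rules.* For $J\subseteq N$, let $\pi(J):=\prod_{i\in J}p_i\prod_{i\notin J}(1-p_i)$, and put
$$\varepsilon:=\tfrac12\sum_{J\subseteq N}\min\{\pi(J),\pi(N\setminus J)\}.$$
For noisy experts this is a positive constant.

**Proposition 6.** *Every rule $g$ satisfies $D(g,\boldsymbol p,\boldsymbol q)\ge\varepsilon(m-1)$.*

*Proof.* Let $e_j(L)$ be the probability, when $L$ is the truth, that $g$ misorders the items in positions $j$ and $j+1$ of $L$. Let $L'$ be $L$ with these two items swapped. Every output is wrong about this pair for exactly one of $L$ and $L'$, so
$$e_j(L)+e_j(L')\ge\sum_S\min\{P_L(S),P_{L'}(S)\}=2\varepsilon.$$
The equality holds because the answers on all other pairs have the same law under $L$ and $L'$, and sum out.

Since $L\mapsto L'$ is a bijection, the average of $e_j(L)$ over all $L$ is at least $\varepsilon$. Some $L$ therefore has $\sum_{j=1}^{m-1}e_j(L)\ge\varepsilon(m-1)$, and the expected distance under that truth is at least this sum. □

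*Maximin.* We have nothing to shorten in the argument of [7] for the score $\min_{c\ne x}w(x,c)$. This score has at most $2^n$ values, so some $m/2^n$ or more items tie, and on average half of their pairs are misordered.

For noisy experts, not all of accuracy $\frac12$, the bounds now match:

| | Maximin | Sum-scoring, not reversed | Kemeny-Young with $\boldsymbol q^*$ | Optimal rule |
|---|---|---|---|---|
| $D$ | $\Theta(m^2)$ | $\Theta(m^{3/2})$ | $\Theta(m)$ | $\Theta(m)$ |

### 4.3 Open Questions

For one expert of accuracy $\frac12+\gamma$, the constant in Theorem 4 has order $\gamma^{-2}\log(1/\gamma)$ as $\gamma\to0$. The estimator of Mao et al. [11] achieves order $\gamma^{-2}$. Is there an equally short argument that gives this order for Kemeny-Young itself?

## 5 CONCLUSION

The distance bounds of Kabla and Meir follow from one exponential moment for Kemeny-Young, two moments of a score difference for sum-scoring rules, and one average over true rankings for arbitrary rules. The same computations close both of their logarithmic gaps. In particular, for any fixed panel of experts, weighted Kemeny-Young is within a constant factor of the optimal rule.
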